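# The price of debiasing automatic metrics of uncertain quality, to within one judgment

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic metrics can lower the cost of unbiased human evaluation. Chaganty, Mussmann and Liang (2018) showed that if one metric's covariance with human judgment is known exactly and outputs are sampled independently, then reaching variance $\varepsilon$ costs $v/\varepsilon$ judgments, where $v$ is the variance the metric leaves unexplained. We find the cost when there are any number of metrics, their coefficients are uncertain, and outputs may be chosen adaptively. If the $j$th coefficient is known to within $a_j$, the minimax number of judgments is $\lceil N\rceil$ or $\lceil N\rceil+1$, where
$$N=\frac v\varepsilon+\sum_j\frac{a_j^2}{a_j^2+\varepsilon}.$$
The result is non-asymptotic, needs only second moments, and extends to balls and ellipsoids of coefficients. For one metric we find the minimax variance exactly.

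## 1 Introduction

Human judgments of generated text are trusted but costly, while automatic metrics are cheap but biased. Chaganty et al. (2018) combined the two through control variates and proved that their estimator has the smallest worst-case variance among unbiased estimators. Their theorem gives the estimator the true covariance between the metric and the human score. In an actual evaluation this number must be guessed or learned from the same scarce judgments. Their plug-in algorithm does the latter, and it is neither exactly unbiased nor covered by the theorem.

What does unbiased evaluation cost when we only roughly know how good the metrics are? In this paper we answer this to within one judgment. Each metric adds a *fraction* of a judgment to the cost, and the fraction compares our uncertainty about that metric with the target variance. There may be more metrics than judgments.

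The upper bound is attained by a weighted average whose outputs and weights are drawn before any annotation. The lower bound covers every unbiased procedure, including nonlinear ones that choose each output after seeing earlier answers. With no uncertainty we recover the cost found by Chaganty et al., now against adaptive sampling. With one metric whose coefficient is known to within $a$, their minimax variance $v/n$ becomes exactly
$$\frac vn\cdot\frac{v+na^2}{v+(n-1)a^2}.$$

Finally, we show that the design can be approximated in polynomial time while staying exactly unbiased, and we bound what could be saved by accepting bias.

## 2 Uncertainty in automatic evaluation

Learning a coefficient can cost more than it saves. For Gaussian data, Mani et al. (2025) show that cross-fitted control variates beat the sample mean only if the absolute correlation between metric and judgment exceeds $1/\sqrt{n/2-2}$. With $d$ Gaussian metrics, least squares inflates the variance by $(n-2)/(n-d-2)$ (Lavenberg and Welch, 1981).

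As a case study, take the MS MARCO correctness task. Chaganty et al. report a human metric variance of $0.15$ and an annotator variance of $0.14$. Suppose, for illustration, that 1,000 automatic features explain $0.10$ of the former and that we want a standard error of $0.01$.

| Method | Judgments |
|---|---|
| Sample mean | 2,900 |
| Control variates with known coefficients | 1,900 |
| Least squares, assuming Gaussian data | about 2,900 |
| Minimax cost with unknown coefficients (Theorem 3.1) | 2,400 or 2,401 |

Least squares loses the whole saving. Half of it can be guaranteed with no distributional assumption, and no unbiased procedure can guarantee more.

## 3 Statistical estimation with uncertain coefficients

A *population* is a finite set $\mathcal Z$ of system outputs with a known positive probability distribution $P$, for instance the uniform one. Each query to $z$ returns a fresh independent judgment $Y(z)$ with mean $f(z)$ and finite variance. We want $\mu=\mathbb E_z f(z)$. Write $\sigma_f^2=\operatorname{Var}f(z)$ and $\sigma_a^2=\mathbb E_z\operatorname{Var}Y(z)$.

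The metrics $g=(g_1,\dots,g_d)$ are known on all of $\mathcal Z$. They are centered and scaled so that $0\prec\operatorname{Cov}(g)\preceq I$, as whitening ensures. The regression coefficient and the unexplained variance are
$$\alpha=\operatorname{Cov}(g)^{-1}\operatorname{Cov}(g,f),\qquad v_Y=\sigma_f^2(1-\rho^2)+\sigma_a^2,$$
where $\rho$ is the multiple correlation of $f$ with $g$.

A *procedure* makes $n$ queries and returns a number $\hat\mu$. It may use the population, the metrics, random bits and all earlier answers. It is *unbiased* if $\mathbb E\hat\mu=\mu$ whatever the distributions of the judgments.

We describe what is known in advance by a guess $\alpha_0$, a number $v>0$ and a nonempty compact convex set $\mathcal B\subset[0,\infty)^d$. With $\beta=\alpha-\alpha_0$, the assumption is
$$v_Y\le v,\qquad(\beta_1^2,\dots,\beta_d^2)\in\mathcal B.\tag{1}$$
For $\varepsilon>0$, let $n^*$ be the least $n$ such that, for every population and metrics, some unbiased procedure has variance at most $\varepsilon$ whenever (1) holds.

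### 3.1 Known coefficients

If $\mathcal B=\{0\}$, we can average $Y(z)-\alpha_0\cdot g(z)$ over independent draws from $P$. This is the estimator of Chaganty et al., and it needs $\lceil v/\varepsilon\rceil$ judgments. If the guess is wrong, its variance for whitened metrics is $(v_Y+\|\beta\|^2)/n$, so it pays for the error in full.

### 3.2 Weighted estimator

A *weighted estimator* draws outputs $z_1,\dots,z_n$ and real weights $w_1,\dots,w_n$ summing to one, jointly and before any query. It collects one judgment $y_i$ of each $z_i$ and returns
$$\hat\mu_w=\sum_{i=1}^n w_i\bigl(y_i-\alpha_0\cdot g(z_i)\bigr).$$
Estimators of this form come within one judgment of every unbiased procedure.

**Theorem 3.1.** *For all $d$, $v$, $\varepsilon$ and $\mathcal B$, let*
$$N=\frac v\varepsilon+\max_{b\in\mathcal B}\sum_{j=1}^d\frac{b_j}{b_j+\varepsilon}.\tag{2}$$
*Then $\lceil N\rceil\le n^*\le\lceil N\rceil+1$. The upper bound is attained by an unbiased weighted estimator. The lower bound holds even if populations are required to be uniform.*

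Bounds $|\beta_j|\le a_j$ give the formula in the abstract.

Next take whitened metrics, $\alpha_0=0$, $v=\sigma_f^2(1-\rho^2)+\sigma_a^2$, and the ball $\|\beta\|^2\le\rho^2\sigma_f^2$. Here we know how much the metrics explain, but not which combination explains it. The maximum in (2) has equal coordinates. Up to the rounding in the theorem, the data efficiency relative to the sample mean is
$$\mathrm{DE}=\frac{1+\gamma}{1-\lambda\rho^2+\gamma},\qquad\gamma=\frac{\sigma_a^2}{\sigma_f^2},\qquad\lambda=\frac{\rho^2\sigma_f^2}{\rho^2\sigma_f^2+d\varepsilon}.$$
The formula of Chaganty et al. corresponds to $\lambda=1$.

For an ellipsoid $\sum_j j^{2r}\beta_j^2\le1$ with $r>0$, the sum in (2) is at most $J+J^{-2r}/\varepsilon$ for every positive integer $J$. The extra cost is therefore $O(\varepsilon^{-1/(2r+1)})$ as $\varepsilon\to0$, uniformly in $d$. This covers nonlinear recalibration of a single metric, with the $g_j$ taken to be orthonormal functions of it.

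For one metric we can close the remaining gap.

**Theorem 3.2.** *Let $d=1$, $\operatorname{Var}g=1$, $n\ge2$ and $a>0$. On every population, some unbiased weighted estimator has variance at most*
$$V_n=\frac vn\cdot\frac{v+na^2}{v+(n-1)a^2}$$
*whenever $v_Y\le v$ and $|\beta|\le a$. On some population, no unbiased procedure has a smaller worst-case variance over this class.*

Both values in Theorem 3.1 occur. For $\mathcal B=\{0\}$ we have $n^*=\lceil N\rceil$. For $v=a=1$ and $\varepsilon=1/\sqrt2$, we have $N=2$ but $V_2=3/4>\varepsilon$, so $n^*=3$.

### 3.3 Using the weighted estimator

Assumption (1) is needed only for tuning. The estimator has one parameter $\lambda_j$ per metric, and its guarantee holds for all judgments.

**Proposition 3.1.** *Let $\lambda\in[0,1]^d$ and $k=n-1-\sum_j\lambda_j^2>0$. On every population there is an unbiased weighted estimator such that, for all judgments,*
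$$\operatorname{Var}\hat\mu_w\le\frac{v_Y+\sum_j(1-\lambda_j)^2\beta_j^2}{k}.\tag{3}$$

Thus correcting a fraction $\lambda_j$ of the error in a coefficient costs only $\lambda_j^2$ of a judgment.

**Algorithm 1 (weighted estimator).**

1. Find a maximizer $b^*$ in (2). Set $\lambda_j=b_j^*/(b_j^*+\varepsilon)$ and $n=\lceil N\rceil+1$.
2. From the metric values, form the distribution of outputs and weights given by Proposition 3.1.
3. Draw from it, collect the $n$ judgments, and return $\hat\mu_w$.

We prove Proposition 3.1 by convex duality. Step 2 can also be carried out efficiently to any accuracy.

**Proposition 3.2.** *Let $P$ be uniform, $\operatorname{Cov}(g)=I$, $n\ge3$, $k\ge1$ and $0<\eta<1$. One can compute an exactly unbiased weighted estimator whose variance exceeds the bound (3) by at most $\eta(v_Y+\|\beta\|^2)$. The number of real arithmetic operations and eigendecompositions is polynomial in $|\mathcal Z|$, $n$ and $1/\eta$.*

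### 3.4 Discussion of assumptions

One might suspect that the second term of (2) is caused by insisting on unbiasedness. In the following two senses it is not.

**Proposition 3.3.**

*(a) If $n<N$, there are a population and a prior on judgments, with $v_Y=v$ and $(\mathbb E\beta_j^2)_j\in\mathcal B$, under which every procedure has average squared error above $\varepsilon$. Algorithm 1 has average squared error at most $\varepsilon$ under every such prior.*

*(b) Let $\mathcal B=\{b\ge0:\sum_jb_j\le a^2\}$ with $a>0$, and let $0<\eta<1$. If on every population some procedure, biased or not, has mean squared error at most $\varepsilon$ throughout (1), then*
$$n\ge\bigl(1-2e^{-d\eta^2/16}\bigr)\bigl(N-\eta(N-v/\varepsilon)\bigr).$$

So for a ball with $d\gg\log N$, bias saves at most a vanishing fraction of the extra cost, apart from rounding.

Some limitations remain. Like Chaganty et al., we treat metrics as free and judgments as independent. We bound only the combination $v_Y$, whereas they fix $\sigma_f^2$ and $\sigma_a^2$ separately. Our lower bounds concern the hardest population, and a particular one may be cheaper. The weights may be negative, and we control variance but not tails.

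## 4 Related work

Control variates for evaluation are now studied as prediction-powered inference (Angelopoulos et al., 2023). Zhang et al. (2019) give asymptotic theory for least squares adjustment, and Mani et al. (2025) compute finite-sample variances of particular estimators. A relation equivalent to (2) for a ball governs optimally tuned ridge regression with Gaussian covariates as $d/n$ converges (Dicker, 2016). Wager et al. (2016) apply such limits to regression adjustment. Theorem 3.1 needs neither Gaussian data nor a limit.

Another line of work uses covariates to choose the sample. Chen et al. (2025) analyze balanced sampling asymptotically. Harshaw et al. (2024) bound the variance of an experimental design by a ridge loss that depends on the largest covariate norm. Bach (2017) relates kernel quadrature to sums of the form in (2), up to constant and logarithmic factors. Aronow and Lopatto (2026) solve the unbiased minimax problem for a finite population with bounded outcomes. We know of no earlier result that determines the cost under (1) to within an additive constant.

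Our main tool is volume sampling (Deshpande et al., 2006). Its link with ratios of elementary symmetric polynomials appears in Guruswami and Sinop (2012) and, for quadrature, in Belhadji et al. (2020). Lemma A.1 adapts their calculation to noisy answers and weights that sum to one. Dereziński et al. (2022) use volume sampling to make regression unbiased. We use it on the dual side of the design problem.

Lemma A.3 is a form of the theorem of Darroch (1964), proved by the method of Hoeffding (1956). Lemma A.4 extends the bound of Godambe and Joshi (1965) to noisy, adaptive queries. The choice of $\lambda$ is the linear minimax shrinkage of Pinsker (1980) and Donoho et al. (1990). Proposition 3.2 uses the approachability argument of Blackwell (1956).

## 5 Discussion

The cost of unbiased evaluation has two parts. The first, identified by Chaganty et al., depends on annotator variance and on how much the metrics explain. The second depends on how well we know what they explain. It is below one judgment for a single metric, which supports their conclusions in that setting. With many metrics it can consume much of the saving. Our results are theoretical, and we have run no experiments. We leave open whether the same cost can be reached with nonnegative weights.

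## A Proofs

Subtracting $\alpha_0\cdot g(z)$ from every judgment leaves $\mu$ and $v_Y$ unchanged. We therefore take $\alpha_0=0$ throughout.

### A.1 Main theorem

Lemmas A.1–A.3 give Proposition 3.1 and hence the upper bound. Lemma A.4 gives the lower bound.

Let $\mathcal H$ be the space of mean-zero functions on $\mathcal Z$, with covariance as inner product. Define $u_z\in\mathcal H$ by $\langle u_z,\varphi\rangle=\varphi(z)$ for all $\varphi\in\mathcal H$. Under $P$ we have $\mathbb Eu_z=0$ and $\mathbb Eu_zu_z^\top=I$.

A *rule* is a list of $n$ outputs and $n$ weights summing to one. To a rule we attach
$$h=\sum_iw_iu_{z_i},\qquad q(z)=\frac1{P(z)}\sum_{i:z_i=z}w_i^2.$$
Given the rule, $\hat\mu_w-\mu$ has mean $\langle h,f-\mu\rangle$ and variance $\sum_zP(z)q(z)\operatorname{Var}Y(z)$.

For $s>0$ and $M\succeq0$, define coefficients $\chi_j>0$ and their ratio by
$$e^{st}\det(I+tM)=\sum_{j\ge0}\chi_jt^j,\qquad R_n(s,M)=\frac{\chi_n}{\chi_{n-1}}.$$

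**Lemma A.1.** *Let $M\succ0$ act on $\mathcal H$, let $\ell\in\mathcal H$, and let $s_z>0$ have sum $s$. Some rule satisfies*
$$h^\top Mh+\ell^\top h+\sum_zs_zq(z)\le R_n(s,M).$$

*Proof.* Put $x=\frac12M^{-1/2}\ell$, $F(z)=M^{1/2}u_z+x$ and $\nu(z)=s_z/P(z)$. Draw $z_1,\dots,z_n$ independently from $P$ and form the positive definite matrix
$$G_{il}=\langle F(z_i),F(z_l)\rangle+\mathbf 1\{i=l\}\,\nu(z_i).$$
For weights summing to one, the left side of the lemma equals $w^\top Gw-\|x\|^2$. The minimum of $w^\top Gw$ over such weights is
$$\frac1{\mathbf 1^\top G^{-1}\mathbf 1}=\frac{\det G}{\Delta},\qquad\Delta=\det(G+\mathbf 1\mathbf 1^\top)-\det G>0.$$

By the Cauchy–Binet formula and independence, the Gram determinant of $j$ independent copies of $F$ has mean $j!\,[t^j]\det(I+t\,\mathbb EFF^\top)$. Here $[t^j]$ extracts a coefficient. Expanding $\det G$ in the diagonal terms $\nu(z_i)$, each of mean $s$, gives
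$$\mathbb E\det G=n!\,[t^n]\,e^{st}\det(I+t\,\mathbb EFF^\top).\tag{4}$$
Since $\mathbb EFF^\top=M+xx^\top$, the last determinant equals
$$\det(I+tM)\bigl(1+t\,x^\top(I+tM)^{-1}x\bigr).$$
Passing from $G$ to $G+\mathbf 1\mathbf 1^\top$ appends a constant coordinate $1$ to $F$, which adds $t$ inside the large parentheses. Hence $\mathbb E\Delta=n!\,\chi_{n-1}$.

In an eigenbasis of $M$, with eigenvalues $m_j$,
$$\det(I+tM)\,x^\top(I+tM)^{-1}x=\sum_jx_j^2\prod_{l\ne j}(1+tm_l).$$
This is coefficientwise at most $\|x\|^2\det(I+tM)$. So
$$\mathbb E\det G\le n!\,(\chi_n+\|x\|^2\chi_{n-1})=(R_n+\|x\|^2)\,\mathbb E\Delta.$$
Some list of outputs therefore has $\det G/\Delta\le R_n+\|x\|^2$. ∎

**Lemma A.2.** *Let $A\ge0$ and $C\succeq0$ satisfy*
$$R_n(s,M)\le As+\operatorname{tr}(CM)\quad\text{for all }s>0,\ M\succ0.\tag{5}$$
*Then some random rule has $\mathbb Eh=0$, $\mathbb Ehh^\top\preceq C$ and $\mathbb Eq(z)\le A$ for all $z$. Its weighted estimator is unbiased, with variance at most $\langle f-\mu,C(f-\mu)\rangle+A\sigma_a^2$.*

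*Proof.* Let $\mathcal K$ be the set of triples $(\mathbb Ehh^\top+X,\ \mathbb Eh,\ \mathbb Eq+y)$, where $X\succeq0$, $y\ge0$ and the random rule has $\mathbb E\|w\|^2<\infty$. Mixing rules shows that $\mathcal K$ is convex.

It is also closed. Along a convergent sequence of triples, $\mathbb E\|w\|^2=\sum_zP(z)\mathbb Eq(z)$ is bounded, so a subsequence of the rules converges in law. The means of $h$ converge by uniform integrability. Fatou's lemma, applied to each $q(z)$ and each $\langle h,\varphi\rangle^2$, places the limit in $\mathcal K$.

Suppose $(C,0,A\mathbf 1)\notin\mathcal K$. Strict separation gives a symmetric $M$, a vector $\ell$ and numbers $s_z$ with
$$\operatorname{tr}(CM)+A\sum_zs_z<\inf_{\text{rules}}\Bigl(h^\top Mh+\ell^\top h+\sum_zs_zq(z)\Bigr).$$
The separating functional is bounded below on $\mathcal K$, so the freedom in $X$ and $y$ forces $M\succeq0$ and $s_z\ge0$. Add a small multiple of $I$ to $M$ and a small positive constant to each $s_z$. The right side does not decrease, so the inequality persists. This contradicts Lemma A.1 and (5).

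The claims about the estimator follow by conditioning on the rule. ∎

**Lemma A.3.** *If $\varepsilon>0$ and $s/\varepsilon+\operatorname{tr}\bigl(M(M+\varepsilon I)^{-1}\bigr)\le n-1$, then $R_n(s,M)\le\varepsilon$.*

*Proof.* Let $K$ be the sum of a Poisson variable of mean $s/\varepsilon$ and Bernoulli variables of means $m_j/(m_j+\varepsilon)$, all independent. Then $\Pr(K=j)$ is proportional to $\chi_j\varepsilon^{-j}$, and $\mathbb EK\le n-1$. We must show that $\Pr(K=n)-\Pr(K=n-1)\le0$. Approximating the Poisson variable by binomials of the same mean, we may assume that $K$ is a finite sum of Bernoulli variables.

Maximize this difference over success probabilities $p_i$ with a fixed sum. Among the maximizers, take one with the least $\sum p_i^2$. As two probabilities vary with fixed sum, the difference is an affine function of their product. If they are unequal and both lie in $(0,1)$, maximality forces this function to be constant, and equalizing them lowers $\sum p_i^2$. So all probabilities in $(0,1)$ are equal.

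Thus $K=j+\mathrm{Bin}(l,p)$ with $0<p<1$ and $r:=n-1-j\ge lp$. If $r\ge l$, then $\Pr(K=n)=0$. Otherwise
$$\frac{\Pr(K=n)}{\Pr(K=n-1)}=\frac{(l-r)p}{(r+1)(1-p)}\le\frac r{r+1}<1.\qquad∎$$

*Proof of Proposition 3.1.* Write each $\varphi\in\mathcal H$ as $\beta\cdot g+r$ with $r$ uncorrelated with $g$, and set $L\varphi=(\beta,r)$. Since $\operatorname{Cov}(g)\preceq I$, we have $L^\top L\succeq I$. Take $A=1/k$ and define $C$ by
$$\langle\varphi,C\varphi\rangle=\frac1k\Bigl(\|r\|^2+\sum_j(1-\lambda_j)^2\beta_j^2\Bigr).$$
By Lemma A.2 it suffices to check (5).

Given $s$ and $M$, let $b_1,\dots,b_d$ be the first $d$ diagonal entries of $LML^\top$, and let $b_0$ be the sum of the others. The right side of (5) is
$$\delta=\frac1k\Bigl(s+b_0+\sum_{j\ge1}(1-\lambda_j)^2b_j\Bigr).$$
Let $\psi(x)=x/(x+\delta)$, which is increasing and concave with $\psi(0)=0$. The matrix $LML^\top$ has the same nonzero eigenvalues as $M^{1/2}L^\top LM^{1/2}\succeq M$. Monotonicity of eigenvalues, followed by Jensen's inequality on each diagonal entry, gives
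$$\operatorname{tr}\psi(M)\le\operatorname{tr}\psi(LML^\top)\le\frac{b_0}\delta+\sum_{j\ge1}\psi(b_j).$$
Also $\psi(b)=\min_\lambda\{\lambda^2+(1-\lambda)^2b/\delta\}$. Hence
$$s/\delta+\operatorname{tr}\psi(M)\le k+\sum_j\lambda_j^2=n-1.$$
Lemma A.3 gives $R_n(s,M)\le\delta$. ∎

For the lower bound, take outputs $0,1,\dots,d$ with positive masses $p_0,\dots,p_d$. Define
$$g_j(z)=\frac{\mathbf 1\{z=j\}-p_j}{\sqrt{p_j}},\qquad Y(0)\sim\mathcal N\Bigl(c,\frac v{p_0}\Bigr),\qquad Y(j)=c+\frac{\beta_j}{\sqrt{p_j}}\quad(j\ge1).\tag{6}$$
The covariance of $g$ has entries $\mathbf 1\{j=l\}-\sqrt{p_jp_l}$, so $0\prec\operatorname{Cov}(g)\preceq I$. The regression coefficient is $\beta$, the unexplained variance is $v$, and $\mu=c+\sum_j\sqrt{p_j}\beta_j$.

**Lemma A.4.** *Let $b_1,\dots,b_d>0$. In (6), every unbiased procedure has variance at least*
$$\frac1n\Bigl(\sqrt{p_0v}+\sum_j\sqrt{p_jb_j}\Bigr)^2-\sum_jp_jb_j$$
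*for $c=0$ and some choice of signs $\beta_j=\pm\sqrt{b_j}$.*

*Proof.* Choose the signs independently and uniformly. Put $D=\hat\mu-\mu$ and assume $\mathbb ED^2<\infty$, since otherwise we are done. We apply Bessel's inequality to $D$.

Let $S$ be the sum of the answers received from output $0$, and let $\pi_0$ be the expected number of them. As a martingale sum, $S$ satisfies $\mathbb E[S\mid\beta]=0$ and $\mathbb ES^2=\pi_0v/p_0$.

Shift the mean of $Y(0)$ alone, which moves $\mu$ at rate $p_0$. The likelihood ratio of the run has derivative $p_0S/v$ at zero. The derivative exists in $L^2$, because $|S|$ is bounded by a sum of $n$ absolute Gaussians. Differentiating the unbiasedness identity gives $\mathbb E[DS]=v$.

For $j\ge1$, let $U_j$ indicate that output $j$ is never queried. Put
$$\pi_j=1-\mathbb EU_j,\qquad H_j=\beta_j(1-\pi_j-U_j).$$
When $U_j=1$, flipping $\beta_j$ leaves the whole run unchanged. So $\mathbb E[\beta_jU_jX]=0$ for every integrable function $X$ of the run and the other signs. Expanding products now shows that $S,H_1,\dots,H_d$ are orthogonal. The same fact and $\mathbb E[D\mid\beta]=0$ give
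$$\mathbb E[DH_j]=\sqrt{p_j}\,b_j(1-\pi_j),\qquad\mathbb EH_j^2=b_j\pi_j(1-\pi_j).$$
These identities force $\pi_j>0$ for all $j\ge0$. Bessel's inequality yields
$$\mathbb ED^2\ge\frac{p_0v}{\pi_0}+\sum_{j\ge1}p_jb_j\Bigl(\frac1{\pi_j}-1\Bigr).$$
Since $\sum_{j\ge0}\pi_j\le n$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 3.1 (restated).** *With $N$ as in (2), $\lceil N\rceil\le n^*\le\lceil N\rceil+1$.*

*Proof.* Let $b^*$ attain the maximum in (2), and put $\lambda_j=b_j^*/(b_j^*+\varepsilon)$.

*Upper bound.* The objective in (2) has partial derivatives $(1-\lambda_j)^2/\varepsilon$ at $b^*$. Since $\mathcal B$ is convex, every $b\in\mathcal B$ satisfies
$$\sum_j(1-\lambda_j)^2b_j\le\sum_j(1-\lambda_j)^2b_j^*=\varepsilon\sum_j(\lambda_j-\lambda_j^2).\tag{7}$$
Under (1), the numerator in (3) is therefore at most $\varepsilon(N-\sum_j\lambda_j^2)$. If $n\ge N+1$, then $k\ge N-\sum_j\lambda_j^2>0$, so the variance is at most $\varepsilon$.

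*Lower bound.* We may omit coordinates with $b_j^*=0$. To restore them, split output $0$ into identically judged copies and let the omitted metrics be orthonormal contrasts among the copies. In (6), take
$$p_0=\frac{\kappa v}{\varepsilon^2},\qquad p_j=\frac{\kappa b_j^*}{(b_j^*+\varepsilon)^2},\tag{8}$$
where $\kappa>0$ makes the masses sum to one. Then
$$\sqrt{p_0v}+\sum_j\sqrt{p_jb_j^*}=\sqrt\kappa\,N,\qquad\varepsilon+\sum_jp_jb_j^*=p_0\varepsilon+\sum_jp_j(b_j^*+\varepsilon)=\kappa N.\tag{9}$$
The bound of Lemma A.4 becomes $\varepsilon+\kappa N(N/n-1)$, which exceeds $\varepsilon$ when $n<N$. All the judgments used satisfy (1).

The inequality is strict, so it survives a small change to rational masses. Replacing outputs by identically judged copies then makes the population uniform. ∎

For a ball, the lower bound also holds with whitened metrics, because whitening (6) can only decrease $\|\beta\|$.

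### A.2 One metric

*Proof of Theorem 3.2, upper bound.* For $x>0$ and $y\ge0$, minimizing a quadratic shows that
$$\Phi(x,y):=\frac xn\cdot\frac{x+ny}{x+(n-1)y}=\min_{0\le\lambda\le1}(A_\lambda x+B_\lambda y),$$
where
$$A_\lambda=\frac1n\Bigl(1+\frac{\lambda^2}{n-1}\Bigr),\qquad B_\lambda=\frac{(1-\lambda)^2}n.$$
Let $A\ge B$ be the values at the minimizing $\lambda$ for $(x,y)=(v,a^2)$. Take $C=AI-(A-B)gg^\top$.

To check (5), let $y$ be the largest eigenvalue of $M$ and put $x=s+\operatorname{tr}M-y$. Let $\chi'_j$ be the coefficients of $e^{st}\det(I+tM)/(1+ty)$. The derivative of this series is coefficientwise at most $x$ times the series, so $j\chi'_j\le x\chi'_{j-1}$. Therefore
$$R_n=\frac{\chi'_n+y\chi'_{n-1}}{\chi'_{n-1}+y\chi'_{n-2}}\le\frac{x/n+y}{1+(n-1)y/x}=\Phi(x,y)\le Ax+By.$$
Since $y\ge g^\top Mg$, the last expression is at most $As+\operatorname{tr}(CM)$. Lemma A.2 gives variance at most $Av_Y+B\beta^2\le\Phi(v,a^2)=V_n$.

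*Lower bound.* Take two outputs, $0$ and $1$, and let $g$ be the standardized indicator of output $1$. Set
$$P(1)=p=\frac{V_n-v/n}{V_n+a^2},\qquad\sigma^2=\frac v{1-p},\qquad\tau^2=\frac{a^2}{p(1-p)}.$$
Let $Y(0)\sim\mathcal N(c,\sigma^2)$ and $Y(1)=c+\theta$. Here $\theta=\pm\tau$ with equal probability, and $c\sim\mathcal N(0,\omega^2)$ independently. Every such instance has $v_Y=v$, $|\beta|=a$ and $\mu=c+p\theta$. Consider an unbiased procedure with finite worst-case variance, and put $D=\hat\mu-\mu$.

Draw in advance the successive answers $y_1,\dots,y_n$ of output $0$. Let $J$ indicate that output $1$ is ever queried, and put $\pi=\mathbb EJ$. The random bits and $y_1,\dots,y_{n-1}$ determine $J$, so $m=n-J$ is a stopping time. The procedure sees no $y_i$ with $i>m$.

Let $\mathcal F$ be generated by the random bits and $y_1,\dots,y_m$. With $\delta=\sigma^2/\omega^2$, define
$$S=\sum_{i\le m}(y_i-c)-\delta c=(m+\delta)\bigl(\mathbb E[c\mid\mathcal F]-c\bigr).$$
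Given $\mathcal F$, the variable $c$ is Gaussian with variance $\sigma^2/(m+\delta)$. So $\mathbb E[S^2\mid\mathcal F]=\sigma^2(m+\delta)$.

On $J=0$ the estimate is $\mathcal F$-measurable, so there $\mathbb E[DS\mid\mathcal F]=\sigma^2$ and $\mathbb E[D\theta\mid\mathcal F]=-p\tau^2$. Unbiasedness gives $\mathbb E[Dc]=\mathbb E[D\theta]=0$. Shifting the mean of $Y(0)$ alone, as in Lemma A.4, gives $\mathbb E[DS]=\sigma^2(1-p)$. We obtain the following table.

| $X$ | $\mathbb E[DX]$ | $\mathbb EX^2$ |
|---|---|---|
| $S(1-J)$ | $\sigma^2(1-\pi)$ | $\sigma^2(n+\delta)(1-\pi)$ |
| $SJ$ | $\sigma^2(\pi-p)$ | $\sigma^2(n-1+\delta)\pi$ |
| $\theta(1-J)$ | $-p\tau^2(1-\pi)$ | $\tau^2(1-\pi)$ |
| $\theta J$ | $p\tau^2(1-\pi)$ | $\tau^2\pi$ |

These four variables are orthogonal, since $\theta$ is independent of $(c,\mathcal F)$. The last row forces $\pi>0$. With $w=p/\pi$, Bessel's inequality reads
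$$\mathbb ED^2\ge(1-\pi)\Bigl[\frac{\sigma^2}{n+\delta}+p^2\tau^2\Bigr]+\pi\Bigl[\frac{\sigma^2(1-w)^2}{n-1+\delta}+\tau^2(w-p)^2\Bigr].$$
Minimize the second bracket over $w$, bound the average by the smaller bracket, and let $\omega\to\infty$. The worst-case variance is at least
$$\min\Bigl\{\frac{v/n+pa^2}{1-p},\ \frac{1-p}{(n-1)/v+p/a^2}\Bigr\}.$$
The first entry equals $V_n$ by the definition of $p$. So does the second, because
$$1-\frac{(n-1)V_n}v=\frac v{n(v+(n-1)a^2)}=\frac{V_n-v/n}{a^2}=p\Bigl(1+\frac{V_n}{a^2}\Bigr).\qquad∎$$

### A.3 Computing the design

*Proof of Proposition 3.2.* The rule in Lemma A.1 can be found in polynomial time. Fix $z_1,z_2,\dots$ in turn, keeping the conditional mean of $\det G-(R_n+\|x\|^2)\Delta$ nonpositive. The Schur complement of the fixed block of $G$ has the same form as $G$, with $F$ replaced by a linear image of $F$. So (4) computes these conditional means.

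Let $m=|\mathcal Z|$. The hypotheses give $C\preceq I$ and $A\le1$ in the proof of Proposition 3.1. Attach to each rule the triple $X=(hh^\top-C,\ h,\ q-A\mathbf 1)$. Let $\mathcal T$ be the cone of triples whose parts are negative semidefinite, zero and nonpositive, respectively.

We build a list of rules. After $t$ of them, let $\delta_t$ be the Euclidean distance from the sum of their triples to $\mathcal T$. Let $W=(M,\ell,(s_z))$ be the unit vector from the nearest point of $\mathcal T$ to that sum, or zero if $\delta_t=0$. Then $M\succeq0$ and $s_z\ge0$.

Fix $0<\zeta\le1$, and choose the next rule by Lemma A.1 with $M+\zeta I$, $\ell$ and $s_z+\zeta$. By (5),
$$\langle W,X\rangle+\zeta\Bigl(\|h\|^2+\sum_zq(z)\Bigr)\le2\zeta m.$$
Since $\langle W,X\rangle\ge-\|h\|-2m$, this bounds $\|X\|$ by a polynomial $Q$ in $m/\zeta$. It also gives $\delta_{t+1}^2\le(\delta_t+2\zeta m)^2+Q^2$. By induction, $\delta_t/t\le2\zeta m+Q/\sqrt t$.

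Put $\xi=\eta/(5m)$ and $\zeta=\xi/(4m)$. After polynomially many steps, a uniformly random rule from the list violates each conclusion of Lemma A.2 by at most $\xi$. Its expected weights on $\mathcal Z$ differ from $P$ by at most $\|\mathbb Eh\|\le\xi$ in $\ell_1$ norm. They therefore equal $P+r(P_+-P_-)$ for probability distributions $P_\pm$ and some $0\le r\le\xi/2$.

With probability $\xi$, use instead three outputs drawn from $P$, $P_-$ and $P_+$, with weights $1$, $w$ and $-w$, where $w=(1-\xi)r/\xi\le1/2$. This cancels the bias exactly. The added rule has $\|h\|^2\le4m$ and $q(z)\le2m$. Hence the mixture has $\mathbb Ehh^\top\preceq C+\eta I$ and $\mathbb Eq(z)\le A+\eta$, which gives the claim. ∎

### A.4 Allowing bias

*Proof of Proposition 3.3.* (a) The claim about Algorithm 1 follows by averaging (3) over the prior and applying (7).

For the lower bound, use (6) with the masses (8), omitting zero coordinates as before. Let $\beta_j\sim\mathcal N(0,b_j^*)$ and $c\sim\mathcal N(0,\omega^2)$, all independent. Suppose a run queries output $0$ exactly $n_0$ times and visits the set $O$ of other outputs. Adaptive choices do not affect the posterior, which is Gaussian. The posterior precision of $c$ is
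$$\Lambda=\omega^{-2}+\frac{n_0p_0}v+\sum_{j\in O}\frac{p_j}{b_j^*}.$$
With $r=1-\sum_{j\in O}p_j$, the posterior variance of $\mu$ is $r^2/\Lambda+\sum_{j\notin O}p_jb_j^*$. Since $r^2/\Lambda\ge2\varepsilon r-\varepsilon^2\Lambda$, this is at least
$$2\varepsilon+\sum_jp_jb_j^*-\frac{n_0\varepsilon^2p_0}v-\sum_{j\in O}\frac{p_j(b_j^*+\varepsilon)^2}{b_j^*}-\frac{\varepsilon^2}{\omega^2}.$$
By (8), (9) and $n_0+|O|\le n$, it is in turn at least
$$\varepsilon+\kappa(N-n)-\varepsilon^2/\omega^2.$$
If $n<N$ and $\omega$ is large, this exceeds $\varepsilon$, uniformly over runs and procedures.

(b) Put $\zeta=2e^{-d\eta^2/16}$, and assume $\zeta<1$, since otherwise there is nothing to prove. Apply the construction in (a) with prior variances $(1-\eta)a^2/d$ and target $\varepsilon'=\varepsilon/(1-\zeta)$. Its threshold $N'$ satisfies
$$N'\ge(1-\zeta)\bigl(v/\varepsilon+(1-\eta)(N-v/\varepsilon)\bigr).$$
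Suppose $n<N'$. Then the posterior variance is always at least some $V>\varepsilon'$.

Let $E$ be the event $\|\beta\|^2\le a^2$. The Chernoff bound for a chi-squared variable gives $\Pr(E^c)\le e^{-d\eta^2/8}$. Given the run, $D=\hat\mu-\mu$ is Gaussian, so its fourth moment is at most three times the square of its second. The Cauchy–Schwarz inequality then yields
$$\mathbb E[D^2\mathbf 1_E\mid\text{run}]\ge V\Bigl(1-\sqrt{3\Pr(E^c\mid\text{run})}\Bigr).$$
By Jensen's inequality, $\mathbb E[D^2\mathbf 1_E]\ge V(1-\zeta)>\varepsilon$. Every instance in $E$ satisfies (1), so one of them has mean squared error above $\varepsilon$. This contradiction shows that $n\ge N'$. ∎
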